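# Information criteria without a signal strength condition: sharp penalties and an irrepresentable barrier at one half

Claude

*Autonomous unpublished manuscript*

## Summary

Given that an information criterion has selected every relevant predictor, has it selected nothing else? Zhang and Shen (2010) stated a lower bound for this conditional probability that involves neither the design nor the coefficients, and derived the criterion RIC$_c$ from it. We show that the bound fails on equicorrelated designs, and we prove a replacement that holds for coefficients of any size. It involves an irrepresentable constant $\theta$ of the kind usually associated with the LASSO. With $p$ predictors, the critical penalty for conditional consistency is $2\log p/(1-2\theta)$. The critical penalty for avoiding false selections unconditionally is $2\log p/(1-\theta)^2$. Both constants are sharp. Once $\theta>1/2$ is allowed, there are almost orthonormal designs on which conditional consistency fails however fast the penalty grows, although it holds for the LASSO.

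**Keywords:** Best subset selection; conditional consistency; irrepresentable condition; RIC; weak signals

## 1 Introduction

Guarantees for variable selection usually assume that every nonzero coefficient is large. An analyst can inspect the design but cannot check this assumption. This article determines how large a penalty exhaustive search needs when the assumption is dropped.

Let $Y=\mu+\epsilon$ with $\epsilon\sim N(0,I_n)$, the known error variance having been scaled to one. For predictors $x_1,\dots,x_p\in\mathbb R^n$, an information criterion selects a minimizer $\widehat M$ of

$$\mathrm{IC}(M)=\|Y-P_MY\|^2+\lambda|M|,\qquad M\subseteq\{1,\dots,p\},\tag{1}$$

where $P_M$ projects onto the span $V_M$ of the predictors in $M$. Familiar choices are $\lambda=\log n$ (BIC; Schwarz, 1978), $\lambda=2\log p$ (RIC; Foster and George, 1994) and $\lambda=2\log p+2\log\log p$ (RIC$_c$; Zhang and Shen, 2010).

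Let $M_0$ be the smallest true model and $s=|M_0|$. Theorem 1 of Zhang and Shen, in which the true models are counted as the supersets of $M_0$, asserts that

$$P(\widehat M=M_0\mid \widehat M\supseteq M_0)\ \ge\ 2-\big(1+\lambda^{1/2}e^{-(\lambda-1)/2}\big)^{p-s}.\tag{2}$$

Their argument proves this bound for the unconditional probability that no superset beats $M_0$. That is enough when the signals are strong. For signals of arbitrary size, two questions remain.

1. *Which penalties make the conditional probability in (2) tend to one?*
2. *Which penalties keep all irrelevant predictors out, including when some relevant ones are missed?*

The consistency results of Chen and Chen (2008) and Kim, Kwon and Choi (2012) require the true model to be separated from its competitors by a signal margin. Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) refine the margin for best subset selection and show that no irrepresentable condition is then needed. Two results are closer to the second question. Zhang and Zhang (2012) bound the number of selection errors of (1) in terms of the number of weak coefficients. Zhu and Wu (2021) exclude false selections from best subsets of a given size, under a projected signal margin.

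For the LASSO, the irrepresentable condition of Zhao and Yu (2006) excludes false selections with no assumption on signal strength (Wainwright, 2009). Conditioning on the outcome of selection is central to selective inference (Fithian, Sun and Taylor, 2014). We know of no earlier answer to either question for (1).

We answer both with finite-sample bounds and matching examples. The main step is a Lipschitz bound for the log-probability that $M_0$ beats its own submodels. It allows us to compare probabilities that may both be extremely small.

Section 2 gives a counterexample to (2), the new bounds and their sharpness. Section 3 describes the extremal designs and compares (1) with the LASSO. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2 Model selection with arbitrary coefficients

Take $M_0=\{1,\dots,s\}$ with $1\le s<p$. Assume that $X_0=(x_1,\dots,x_s)$ has full rank, and write $V_0=V_{M_0}$. Since (1) is unaffected by column scaling, we give the columns of $X_0$ unit length. The mean is $\mu=X_0\beta$, with all $\beta_i\ne0$. We allow $p>n$, and ties in (1) may be broken in any measurable way.

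Let $\widetilde M$ minimize (1) over the subsets of $M_0$. This is the choice of an oracle who has discarded all irrelevant predictors, and it is almost surely unique.

DEFINITION 1 *A selection rule is conditionally consistent along a sequence of problems if $\inf_\beta P_\beta(\widehat M=M_0\mid\widehat M\supseteq M_0)\to1$.*

DEFINITION 2 *It is free of false selections if $\inf_\beta P_\beta(\widehat M\subseteq M_0)\to1$.*

### 2.1 Motivation

PROPOSITION 1 *Let $n>p$, $s=1$ and $\lambda=2\log p+2\log\log p$. Suppose that the columns have unit length and common inner product $\rho$, where $20\log\log p/\log p\le\rho<1$. If $|\beta_1|\le\rho\sqrt{\log p}/500$, then*

$$P_\beta(\widehat M=M_0\mid\widehat M\supseteq M_0)\to0\qquad\text{as }p\to\infty.$$

The right side of (2) tends to one here, so (2) fails for large $p$. On this design predictors enter much more easily in pairs than alone. A valid conditional bound therefore has to depend on the design.

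### 2.2 Probability lower bounds

Decompose any $h\in\mathbb R^n$ as $h=X_0c(h)+h^\perp$, with $h^\perp\perp V_0$. Let $v_i=[(X_0'X_0)^{-1}]_{ii}$ be the variance inflation factors within the true model, and put

$$w_i=\sqrt{v_i}+\sqrt{s(v_i-1)}.\tag{3}$$

Then $w_i\ge1$, with equality when the relevant predictors are orthogonal. For a nonempty set $B$ of irrelevant predictors, let $\theta_B$ be the smallest number such that

$$\sum_{i=1}^s w_i|c_i(h)|\le\theta_B\,|B|^{1/2}\,\|h^\perp\|\qquad\text{for all }h\in V_B,\tag{4}$$

with $\theta_B=\infty$ if there is none. Define

$$\theta=\max_{B}\ \min\Big\{\theta_B,\ \frac{\sum_i w_i^2}{|B|}\Big\}.\tag{5}$$

The second term of the minimum exempts large sets, which may be linearly dependent when $p>n$. Let $\theta_0\le\theta$ be the same quantity with every $w_i$ replaced by one.

To interpret $\theta$, scale the irrelevant columns so that $\|x_j^\perp\|=1$, and put $\theta_*=\max_{j>s}\sum_iw_i|c_i(x_j)|$. For unit weights this is the irrepresentable constant of Zhao and Yu, maximized over sign patterns. Suppose that every set of at most $k_0$ vectors $x_j^\perp$ has Gram eigenvalues at least $\phi>0$. For $h=\sum_{j\in B} b_jx_j$, the left side of (4) is at most $\theta_*\|b\|_1$. Hence

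$$\theta\le\max\Big\{\frac{\theta_*}{\sqrt\phi},\ \frac{\sum_iw_i^2}{k_0}\Big\}.\tag{6}$$

The first bound addresses the second question.

THEOREM 1 *Suppose that $\lambda\ge1$ and $\theta_0<1$, and let $q_0=\lambda^{1/2}\exp\{-(1-\theta_0)^2(\lambda-1)/2\}$. For every $\beta$,*

$$P_\beta(\widehat M\subseteq M_0)=P_\beta(\widehat M=\widetilde M)\ge2-(1+q_0)^{p-s}.\tag{7}$$

The next theorem, our main bound, replaces (2). Write $\pi(\beta)=P_\beta(\widetilde M=M_0)$.

THEOREM 2 *Suppose that $\lambda\ge1$, and let*

$$q=\lambda^{1/2}\exp\Big\{-\frac{\lambda-1}2+\theta(\lambda+1)\Big\},\qquad \Delta=(1+q)^{p-s}-1.$$

*If $\Delta<1$, then for every $\beta$ and every nonempty set $B$ of irrelevant predictors,*

$$P_\beta(\widehat M=M_0)\ge(1-\Delta)\pi(\beta),\qquad P_\beta(\widehat M=M_0\cup B)\le q^{|B|}\pi(\beta).\tag{8}$$

*Consequently,*

$$P_\beta(\widehat M=M_0\mid\widehat M\supseteq M_0)\ge2-(1+q)^{p-s}.\tag{9}$$

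At $\theta=0$, (9) is exactly (2). Since $P_\beta(\widehat M=M_0)\le\pi(\beta)$ always holds, (8) also shows that the full search recovers $M_0$ as often as the oracle does, up to a *relative* error $\Delta$. This is true however small $\pi(\beta)$ may be.

In the following corollaries $p\to\infty$, and $n$ and $s$ may vary freely.

COROLLARY 2.1 *Let $\lambda=2K\log p$ and $\theta\le\vartheta<1$, with $K>0$ and $\vartheta$ fixed. The criterion is free of false selections if $K(1-\vartheta)^2>1$. It is conditionally consistent if $K(1-2\vartheta)>1$.*

COROLLARY 2.2 *RIC$_c$ has both properties if $\theta\le c\log\log p/\log p$ for a fixed $c<1/4$. It fails to be conditionally consistent on some designs with $\theta\le21\log\log p/\log p$.*

### 2.3 Sharpness

Neither constant in Corollary 2.1 can be improved.

THEOREM 3 *Fix $\vartheta>0$ and $K>0$. Let $p\to\infty$ and $\lambda\to\infty$, with $\lambda\le2K\log p$ and $n\ge C\log p$ for a sufficiently large $C=C(\vartheta,K)$.*

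*(a) If $K(1-\vartheta)_+^2<1$, there are a fixed $s$, designs with $\theta\le\vartheta$, and coefficients for which $P_\beta(\widehat M\subseteq M_0)\to0$.*

*(b) If $K(1-2\vartheta)<1$, there are a fixed $s$, designs with $\theta\le\vartheta$, and coefficients for which $P_\beta(\widehat M=M_0\mid\widehat M\supseteq M_0)\to0$.*

Over designs with $\theta\le\vartheta$, the critical penalties are therefore as follows.

| Requirement | Critical $\lambda$ | Range |
|---|---|---|
| No false selections | $2\log p/(1-\vartheta)^2$ | $0<\vartheta<1$ |
| Conditional consistency | $2\log p/(1-2\vartheta)$ | $0<\vartheta<1/2$ |

The first is the square of the familiar LASSO threshold $\sqrt{2\log p}/(1-\vartheta)$; see Zhang and Zhang (2012, Section 2.2).

The second has a simple heuristic explanation. Giving one irrelevant predictor a fitted coefficient of size $\sqrt\lambda$ costs a factor $e^{-\lambda/2}$ in probability. Its presence can push the fitted coefficients of weak relevant predictors away from zero by a total of $\theta\sqrt\lambda$. This makes their joint selection more likely by a factor $e^{\theta\lambda}$. For $\theta>1/2$ the gain exceeds the cost.

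## 3 Examples

### 3.1 The extremal designs

Fix $0<a<1$ and $0<\delta\le1/10$. Put $s=\lceil2/\delta^2\rceil$ and $k_0=\lceil s/\delta\rceil$. The design has three groups of columns.

1. The relevant predictors, before normalization, are vectors $u_1,\dots,u_s$ with Gram matrix $I+(\delta/s)\mathbf 1\mathbf 1'$. Write $u=\sum_iu_i$.
2. There are $N$ irrelevant predictors $z_j=e_j+(a/s)u$, for $s<j\le s+N$. The $e_j$ are unit vectors orthogonal to $V_0$, with $|e_j'e_l|\le\delta/k_0$ for $j\ne l$.
3. Any remaining columns are orthogonal to the first two groups.

Normalized random sign vectors and Hoeffding's inequality show that the $e_j$ exist in dimension $O_\delta(1+\log N)$. Any $k_0+1$ or fewer of them have Gram eigenvalues in $[1-\delta,1+\delta]$.

The inverse Gram matrix of the $u_i$ has diagonal entries

$$g=1-\frac{\delta}{s(1+\delta)}.$$

Thus $v_i=(1+\delta/s)g\le1+\delta^2/s$ and $w_i\le1+2\delta$. By (6),

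$$\theta\le\max\Big\{a(1+2\delta)\sqrt{\tfrac{1+\delta}{1-\delta}},\ \delta(1+2\delta)^2\Big\},\tag{10}$$

and the right side tends to $a$ as $\delta\to0$. Theorem 3(b) uses this design. Theorem 3(a) uses the variant with orthonormal $u_i$, which also satisfies (10).

In both designs the ordinary irrepresentable constant, computed with unit columns, tends to $a$ as well. The lower bounds therefore do not depend on the weights or on the subset structure in (5).

### 3.2 Comparison with the LASSO

Normalize all columns, and let $\widehat M^{L}$ be the support of the minimizer of $\frac12\|Y-Xb\|^2+\ell\|b\|_1$.

THEOREM 4 *For every $\vartheta>1/2$ and $0<\eta<1$ there is a fixed design with $p=s+1$, $\theta\le\vartheta$, and all Gram eigenvalues in $[1-\eta,1+\eta]$, such that*

$$\lim_{\lambda\to\infty}\inf_\beta P_\beta(\widehat M=M_0\mid\widehat M\supseteq M_0)=0,\qquad \lim_{\ell\to\infty}\inf_\beta P_\beta(\widehat M^L=M_0\mid\widehat M^L\supseteq M_0)=1.$$

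A single irrelevant predictor is enough, and no fixed restricted isometry bound can replace the condition on $\theta$. Guo, Zhu and Fan (2020, Remark 2.3) give an example in which the LASSO succeeds and best subset selection fails because two models of equal size both contain the mean. Here the design is as close to orthonormal as desired.

## 4 Summary

Without a signal strength condition, the worst-case behavior of exhaustive search is governed by an irrepresentable constant. False selections can be excluded when that constant is below one, and conditional consistency can be secured when it is below one half. In each case we have found the critical multiple of $\log p$. For conditional consistency, the correction in RIC$_c$ accommodates a constant of order $\log\log p/\log p$ and no more.

The conditional failures occur when $\{\widehat M\supseteq M_0\}$ is rare, so they do not contradict consistency theorems for strong signals. Theorem 3 is a worst-case statement in which $s$ depends on $\vartheta$ and $K$. We have not determined the best constants for each prescribed $s$, or the behavior exactly at the critical penalties. The proofs use Gaussian errors with known variance.

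## 5 Technical proofs

### 5.1 Appendix A: Theorems 1 and 2

Put $Z=P_{M_0}Y=\mu+\zeta$. The vector $\zeta$ is standard normal in $V_0$ and independent of $\epsilon^\perp$.

For a set $B$ of $k$ irrelevant predictors, let $U_B=\|P_{M_0\cup B}\epsilon^\perp\|$. Then $U_B^2$ is chi-squared with at most $k$ degrees of freedom. With $\gamma=(\lambda-1)/(2\lambda)$,

$$Ee^{\gamma U_B^2}\le\lambda^{k/2},\qquad P(U_B^2\ge x\lambda k)\le\big(\lambda^{1/2}e^{-x(\lambda-1)/2}\big)^k\quad(x>0).\tag{11}$$

Summing such bounds over $B$ by the binomial theorem is the argument of Zhang and Shen.

For $z\in V_0$ and $T\subseteq M_0$, let $Q_Tz=z-P_{M_0\setminus T}z$. Define

$$H(z)=\min_{A\subseteq M_0}\{\|z-P_Az\|^2+\lambda|A|\},\qquad \mathcal R=\{z\in V_0:\|Q_Tz\|^2\ge\lambda|T|\text{ for all }T\subseteq M_0\}.$$

Then $0\le H\le\lambda s$ and $\pi(\beta)=P(X_0\beta+\zeta\in\mathcal R)$. The last formula defines a smooth function on all of $\mathbb R^s$.

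LEMMA 1 *For $z\in V_0$ and $c\in\mathbb R^s$, $|H(z+X_0c)-H(z)|\le2\sqrt\lambda\|c\|_1$.*

*Proof.* Let $A$ attain $H(z)$, and put $r=z-P_Az$. For $i\in A$ we have $x_i'r=0$. Adding any other $i\in M_0$ lowers the squared residual by at least $(x_i'r)^2$, so optimality gives $|x_i'r|\le\sqrt\lambda$. Using the same $A$ at $z+X_0c$ yields

$$H(z+X_0c)\le H(z)+2\sqrt\lambda\|c\|_1+\|X_0c\|^2.$$

Apply this $m$ times with increment $c/m$ and let $m\to\infty$. Then exchange the endpoints. ∎

**Proof of Theorem 1.** Let $F$ be the event that $U_B<(1-\theta_0)\sqrt{\lambda|B|}$ for every nonempty $B$. By (11), $P(F^c)\le(1+q_0)^{p-s}-1$. For $|B|=k\ge1$,

$$\min_{A\subseteq M_0}\mathrm{IC}(A\cup B)-\mathrm{IC}(\widetilde M)=\lambda k+\min_{h\in V_B}\big\{H(Z-X_0c(h))-H(Z)+\|h^\perp\|^2-2\epsilon'h^\perp\big\},\tag{12}$$

and $\epsilon'h^\perp\le U_B\|h^\perp\|$. The definition of $\theta_0$ leaves two cases.

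In the first, $\|c(h)\|_1\le\theta_0\sqrt k\|h^\perp\|$ on $V_B$. By Lemma 1 and minimization over $\|h^\perp\|$, (12) is at least $\lambda k-(U_B+\theta_0\sqrt{\lambda k})^2$.

In the second, $s\le\theta_0k$. Since $0\le H\le\lambda s$, (12) is at least $(1-\theta_0)\lambda k-U_B^2$.

Both bounds are positive on $F$. Hence $\widehat M=\widetilde M$ almost surely on $F$. ∎

LEMMA 2 *For $\lambda\ge1$ and all $\beta,c\in\mathbb R^s$,*

$$\pi(\beta)\ge\exp\Big\{-(\lambda+1)\sum_iw_i^2\Big\},\qquad \frac{\pi(\beta-c)}{\pi(\beta)}\le\exp\Big\{\frac{\lambda+1}{\sqrt\lambda}\sum_iw_i|c_i|\Big\}.$$

*Proof.* We first show that, for $i\in T$ and $T^-=T\setminus\{i\}$,

$$\|Q_{T^-}z\|^2\ge\lambda|T^-|\ \text{ and }\ |c_i(z)|\ge w_i\sqrt\lambda\quad\Longrightarrow\quad\|Q_Tz\|^2\ge\lambda|T|.\tag{13}$$

Let $f_i\in V_0$ satisfy $f_i'z=c_i(z)$ for all $z\in V_0$. Then $\|f_i\|^2=v_i$ and $Q_Tf_i=f_i$. The range of $Q_T$ is the orthogonal sum of the range of $Q_{T^-}$ and the line through $e=Q_Tx_i/\|Q_Tx_i\|$. Since $f_i'e=1/\|Q_Tx_i\|\ge1$, we have $\|Q_{T^-}f_i\|^2\le v_i-1$.

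Suppose that the first hypothesis of (13) holds and its conclusion fails. Then $|e'z|<\sqrt\lambda$ and $\|Q_{T^-}z\|\le\sqrt{\lambda s}$. Therefore

$$|c_i(z)|\le\sqrt{v_i}\,|e'z|+\sqrt{v_i-1}\,\|Q_{T^-}z\|<w_i\sqrt\lambda,$$

which proves (13).

Now condition on the component of $Z$ orthogonal to $x_i$. This fixes $Q_TZ$ for every $T$ not containing $i$, and leaves $c_i(Z)$ normal with variance one. The event $|c_i(Z)|\ge w_i\sqrt\lambda$ thus has conditional probability at least $2\bar\Phi(w_i\sqrt\lambda)$, where $\bar\Phi$ is the standard normal tail function.

Let $\mathcal R_i$ be defined like $\mathcal R$, using only $T\subseteq\{1,\dots,i\}$, with $\mathcal R_0=V_0$. By (13),

$$P(Z\in\mathcal R_i)\ge2\bar\Phi(w_i\sqrt\lambda)\,P(Z\in\mathcal R_{i-1}).$$

Mills' inequality $\bar\Phi(x)\ge(2\pi)^{-1/2}e^{-x^2/2}/(x+1/x)$ gives $2\bar\Phi(x)\ge e^{-x^2-1}$ for $x\ge1$. Multiplying over $i$ proves the first assertion.

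For the second assertion, differentiation of the Gaussian density gives

$$\partial_i\pi(\beta)=E\big[(x_i'\zeta)\,1\{Z\in\mathcal R\}\big].$$

Condition as before. If a constraint with $i\notin T$ fails, then $Z\in\mathcal R$ has conditional probability zero. Otherwise (13) shows that its conditional probability is at least $\bar\Phi(w_i\sqrt\lambda)$.

Among events of a given probability, an upper tail maximizes the conditional mean of a standard normal variable $\xi$. So for $x>0$, any event $D$ with $P(D)\ge\bar\Phi(x)$ satisfies

$$|E(\xi\mid D)|\le E(\xi\mid\xi\ge x)\le x+1/x.$$

Apply this to $\xi=x_i'\zeta$ with $x=w_i\sqrt\lambda$, and remove the conditioning. As $w_i\ge1$, we obtain $|\partial_i\pi|\le w_i(\lambda+1)\lambda^{-1/2}\pi$. Integrating the gradient of $\log\pi$ along a segment finishes the argument. ∎

**Proof of Theorem 2.** Since $\Delta<1$, we have $q<1$. It follows that

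$$\theta':=\theta(\lambda+1)/\lambda<\gamma,$$

and in particular $\theta<1/2$. Also $q_0\le q$, because $(1-\theta_0)^2\ge1-2\theta$. The event $F$ in the proof of Theorem 1 depends only on $\epsilon^\perp$, so

$$P_\beta(\widehat M=M_0)\ge P(F)\pi(\beta)\ge(1-\Delta)\pi(\beta).$$

Fix $B$ with $|B|=k\ge1$. Selection of $M_0\cup B$ requires $U_B^2\ge\lambda k$. If $\sum_iw_i^2\le\theta k$, then (11) and the first part of Lemma 2 give

$$P_\beta(\widehat M=M_0\cup B)\le q^ke^{-\theta k(\lambda+1)}\le q^k\pi(\beta).$$

Otherwise $\theta_B\le\theta$, and the map $h\mapsto h^\perp$ is injective on $V_B$. Let $h\in V_B$ be determined by $h^\perp=P_{M_0\cup B}\epsilon^\perp$, and write $c=c(h)$. This vector is a function of $\epsilon^\perp$ alone, and

$$\sum_iw_i|c_i|\le\theta\sqrt k\,U_B.$$

The fit of $M_0\cup B$ is $(Z-X_0c)+h$. Deleting $T\subseteq M_0$ while keeping $h$ fixed shows that

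$$\mathrm{IC}\big((M_0\setminus T)\cup B\big)\le\mathrm{IC}(M_0\cup B)+\|Q_T(Z-X_0c)\|^2-\lambda|T|.$$

Selection of $M_0\cup B$ therefore also requires $Z-X_0c\in\mathcal R$.

Condition on $\epsilon^\perp$ and apply the second part of Lemma 2. On $\{U_B^2\ge\lambda k\}$ we have $\sqrt k\,U_B\le U_B^2/\sqrt\lambda$. Hence

$$\begin{aligned}P_\beta(\widehat M=M_0\cup B)&\le E\big[1\{U_B^2\ge\lambda k\}\,\pi(\beta-c)\big]\\&\le\pi(\beta)\,E\big[1\{U_B^2\ge\lambda k\}\,e^{\theta'U_B^2}\big]\\&\le\pi(\beta)\,e^{-(\gamma-\theta')\lambda k}\,Ee^{\gamma U_B^2}\ \le\ q^k\pi(\beta).\end{aligned}$$

This proves (8). Summing over $B$ gives $P_\beta(\widehat M\supsetneq M_0)\le\Delta\pi(\beta)$. The conditional probability in (9) is thus at least $(1-\Delta)/\{(1-\Delta)+\Delta\}=1-\Delta$. ∎

**Proof of Corollaries 2.1 and 2.2.** For $\lambda=2K\log p$,

$$pq_0\le p^{1-K(1-\vartheta)^2+o(1)},\qquad pq\le p^{1-K(1-2\vartheta)+o(1)}.$$

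Under the first hypothesis of Corollary 2.2, $pq_0\le pq\le(\log p)^{-1/2+2c+o(1)}$. The positive assertions now follow from (7) and (9).

In Proposition 1, $w_1=1$, $c(x_j)=\rho$, and the $x_j^\perp$ have Gram matrix $(1-\rho)(I+\rho\mathbf 1\mathbf 1')$. Hence $\theta\le\rho/\sqrt{1-\rho}$. Taking $\rho=20\log\log p/\log p$ gives the negative assertion. ∎

### 5.2 Appendix B: Proposition 1 and Theorems 3 and 4

We use the following standard fact about Gaussian shifts.

LEMMA 3 *Let $\xi$ be a standard normal vector and $D$ a Borel set of positive measure. Then $d_D(\mu)=\{-2\log P(\mu+\xi\in D)\}^{1/2}$ is 1-Lipschitz in $\mu$.*

*Proof.* We may assume $d_D>0$. The gradient of $-d_D^2/2$ is $m=E(\xi\mid\mu+\xi\in D)$. Jensen's inequality gives

$$e^{\|m\|^2}\le E(e^{m'\xi}\mid\mu+\xi\in D)\le e^{\|m\|^2/2+d_D^2/2}.$$

Thus $\|m\|\le d_D$, that is, $\|\nabla d_D\|\le1$. ∎

**Proof of Proposition 1.** After a rotation, $x_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j$ with orthonormal $e_0,\dots,e_p$. Put $\xi_j=e_j'\epsilon$. We first take $\mu=0$.

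If $|\widehat M|=1$, then $|x_j'\epsilon|\ge\sqrt\lambda$ for some $j$. So either $|\xi_0|\ge0.4\sqrt{\rho\lambda}$, or some $j\ge1$ has

$$\xi_j^2\ge\lambda\frac{(1-0.4\rho)^2}{1-\rho}\ge(1+0.2\rho)\lambda.$$

It follows that

$$P_0(|\widehat M|=1)\le e^{-0.08\rho\lambda}+pe^{-(1+0.2\rho)\lambda/2}\le2p^{-0.16\rho}.$$

Next suppose that $\xi_i>\sqrt\lambda$ for some $1\le i\le p/2$ and $\xi_j<-\sqrt\lambda$ for some $j>p/2$. Then $\|P_{\{i,j\}}\epsilon\|^2\ge(\xi_i-\xi_j)^2/2>2\lambda$, so $\widehat M\ne\emptyset$. Since $p\bar\Phi(\sqrt\lambda)\asymp(\log p)^{-3/2}$, there is an absolute constant $c_0>0$ with

$$P_0(\widehat M\ne\emptyset)\ge c_0(\log p)^{-3}\ge c_0p^{-0.15\rho}.$$

Let $D_1=\{\widehat M=\{1\}\}$ and $D_2=\{1\in\widehat M\}$, regarded as sets of responses. By symmetry of the columns,

$$P_0(D_1)\le2p^{-1-0.16\rho},\qquad P_0(D_2)\ge c_0p^{-1-0.15\rho}.$$

As $\rho\log p\to\infty$, we get $d_{D_1}(0)-d_{D_2}(0)\ge\rho\sqrt{\log p}/200$ for large $p$. At $\mu=\beta_1x_1$, Lemma 3 then gives $d_{D_1}-d_{D_2}\ge\rho\sqrt{\log p}/1000$ and $d_{D_1}\ge\sqrt{\log p}$. Therefore

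$$P_\beta(D_1)/P_\beta(D_2)=\exp\{-(d_{D_1}^2-d_{D_2}^2)/2\}\le p^{-\rho/2000}\to0.\qquad∎$$

LEMMA 4 *Let $0<a<1$ and $\kappa\ge0$ satisfy $1-2a<\kappa<(1-a)^2$. Take the design of Section 3.1 with $N=\lceil e^{\kappa\lambda/2}\rceil$, and let $\mu=\delta\sqrt\lambda\,u$. For every sufficiently small fixed $\delta$,*

$$P(\widehat M=M_0\mid\widehat M\supseteq M_0)\to0\qquad\text{as }\lambda\to\infty.$$

*Proof.* Fix $\tau$ with $\sqrt\kappa<\tau<1-a$, and put $a_1=a(1+2\delta)$. Take $\delta$ so small that

$$(a_1+\tau\sqrt{1+\delta})^2<1-\delta,\qquad2\delta\le1-\tau^2.\tag{14}$$

We work with $y=Y/\sqrt\lambda$, for which the penalty is one and the mean is $\delta u$.

For $j$ in the second group, let $D_j$ be the event that $M_j=M_0\cup\{j\}$ is the unique minimizer among subsets of the first two groups. These events are disjoint. The third group contributes a separate additive term to the criterion, so each $D_j$ implies $\widehat M\supsetneq M_0$. It suffices to prove that $P(\widetilde M=M_0)/\sum_jP(D_j)\to0$.

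*Step 1: an upper bound for $P(\widetilde M=M_0)$.* Write $P_{M_0}y=\sum_ib_iu_i$. If $\widetilde M=M_0$, then $|b_i|\ge\sqrt g$ for all $i$, because deleting $i$ raises the squared residual by $b_i^2/g$. With $d=\sqrt g-\delta\in(0,1)$,

$$\begin{aligned}\|P_{M_0}y-\delta u\|^2&=\sum_i(b_i-\delta)^2+\frac\delta s\Big\{\sum_i(b_i-\delta)\Big\}^2\\&\ge\sum_i\big\{(b_i-\delta)^2+2\delta d(b_i-\delta)-\delta d^2\big\}.\end{aligned}$$

Each summand is a quadratic with vertex at $\delta(1-d)\in(0,\sqrt g)$. Its minimum over $|b_i|\ge\sqrt g$ is therefore attained at $b_i=\sqrt g$, and equals $(1+\delta)d^2$. Since $(1-\delta)^2-d^2\le1-g$, the sum is at least

$$I_0=s(1+\delta)(1-\delta)^2-\delta.$$

Consequently $P(\widetilde M=M_0)\le P(\chi_s^2\ge\lambda I_0)=\exp\{-\lambda(I_0+o(1))/2\}$.

*Step 2: a sufficient condition for $D_j$.* For $T\subseteq M_0$ with $|T|=t$, a Schur complement calculation gives

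$$\|Q_Tu\|^2=t+\frac{\delta t^2}{s+\delta(s-t)}.$$

So there is an open ball $O\subset V_0$ about $u$, independent of $\lambda$, such that

$$t+\frac{\delta t^2}{2s}<\|Q_Tv\|^2\le(1+2\delta)t\qquad(v\in O,\ T\ne\emptyset).\tag{15}$$

Put $r=y-P_{M_j}y$. We claim that $D_j$ occurs whenever

- (i) $P_{M_j}y=v-\xi z_j$ for some $v\in O$ and $1+2\delta<\xi<1+3\delta$; and
- (ii) $\|P_{M_j\cup B}\,r\|\le\tau\sqrt{|B|}$ for every subset $B$ of the second group with $j\notin B$.

Consider a competitor $M\ne M_j$. It deletes a set $T\subseteq M_0$ of size $t$, adds a set $B$ of size $k$, and may also delete $j$. Let $m=1$ if it deletes $j$, and $m=0$ otherwise. Let $\Gamma$ be its criterion value minus that of $M_j$.

If $k>k_0$, then (ii) and (14) give $\Gamma\ge k(1-\tau^2)-s-1>0$.

Suppose that $k\le k_0$. Let $b=(b_l)_{l\in B}$ and $b_j$ be the fitted coefficients of the irrelevant columns in $M$, with $b_j=0$ if $m=1$. Put

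$$\alpha=\xi+b_j,\qquad S=\sum_{l\in B}b_l,\qquad e=\alpha e_j+\sum_{l\in B}b_le_l.$$

Splitting the residual of $M$ between $V_0$ and its orthogonal complement gives

$$\Gamma=\Big[\big\|Q_T\{v-\tfrac as(\alpha+S)u\}\big\|^2-t\Big]+\big[\|e\|^2-2e'r\big]+k-m.$$

By (15) and the Cauchy–Schwarz inequality, the first bracket is at least

$$\frac{\delta t^2}{2s}-\frac{2a_1t}s(|\alpha|+|S|)\ \ge\ -\frac{2a_1^2\alpha^2}{\delta s}-2a_1|S|\ \ge\ -\delta\alpha^2-2a_1\sqrt k\|b\|.$$

Here we used $t\le s$, $a_1<1$ and $s\ge2/\delta^2$. The resulting bound is strict when $t\ge1$.

By the eigenvalue bounds for the $e_l$, condition (ii) and $e_j'r=0$, the second bracket is at least

$$(1-\delta)(\alpha^2+\|b\|^2)-2\tau\sqrt{(1+\delta)k}\,\|b\|.$$

Adding the two bounds and minimizing over $\|b\|$, we obtain

$$\Gamma\ge\big\{(1-2\delta)\alpha^2-m\big\}+k\Big\{1-\frac{(a_1+\tau\sqrt{1+\delta})^2}{1-\delta}\Big\}.$$

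The first term is nonnegative if $m=0$. If $m=1$ it is positive, since then $\alpha=\xi>1+2\delta$ and $\delta\le1/10$. By (14), the second term is positive when $k\ge1$. Finally, if $m=k=0$, then $t\ge1$ and the inequality is strict. Thus $\Gamma>0$ in all cases, which proves the claim.

*Step 3: comparison.* Events (i) and (ii) are independent. As in (11), the probability that (ii) fails is at most

$$\big(1+\lambda^{1/2}e^{-\tau^2(\lambda-1)/2}\big)^N-1,$$

which tends to zero because $\tau^2>\kappa$.

The vector $P_{M_j}y$ is Gaussian in dimension $s+1$, with mean $\delta u$ and covariance $\lambda^{-1}I$. Event (i) places it in an open set whose geometry does not depend on $j$ or $\lambda$. The closure of this set contains $u-\xi_0z_j$, where $\xi_0=1+2\delta$. The squared distance from that point to the mean is

$$I_1=s(1+\delta)\big(1-\delta-a\xi_0/s\big)^2+\xi_0^2.$$

Integrating the density over small balls in the set near that point gives $P(D_j)\ge\exp\{-\lambda(I_1+o(1))/2\}$, uniformly in $j$. Moreover,

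$$I_1-I_0=\xi_0^2-2a(1-\delta^2)\xi_0+\frac{(1+\delta)a^2\xi_0^2}s+\delta\ \longrightarrow\ 1-2a\qquad(\delta\to0).$$

Fix $\delta$ so small that $I_1-I_0<\kappa$. Then

$$\frac{P(\widetilde M=M_0)}{\sum_jP(D_j)}\le\exp\{-\lambda(\kappa+I_0-I_1-o(1))/2\}\to0.\qquad∎$$

**Proof of Theorem 3.** In both parts we take $N=\lceil e^{\kappa\lambda/2}\rceil$ with $0<\kappa<1/K$. Then $N\le p-s$ for large $p$, and the design fits in dimension $C\log p$. We also take $a<\vartheta$, so that (10) gives $\theta\le\vartheta$ for small $\delta$.

(a) Choose $0<a<\min(\vartheta,1)$ and $\kappa$ with $(1-a)^2<\kappa<1/K$. Use orthonormal $u_i$ and $\mu=\sqrt\lambda\,u$. Since $(u_i'Y)^2=\lambda+O_P(\sqrt\lambda)$,

$$\mathrm{IC}(\widetilde M)=\|Y\|^2+O_P(\sqrt\lambda).$$

Slepian's (1962) inequality states that increasing the correlations of standard jointly normal variables stochastically decreases their maximum. The $e_j'\epsilon$ have correlations at most $\delta$. Comparison with equicorrelated variables gives

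$$\max_je_j'\epsilon\ge\{\sqrt{(1-\delta)\kappa}-o_P(1)\}\sqrt\lambda.$$

Also $z_j'Y=a\sqrt\lambda+e_j'\epsilon+(a/s)u'\epsilon$ and $\|z_j\|^2\le1+\delta$. Hence, over the second group,

$$\min_j\mathrm{IC}(\{j\})\le\|Y\|^2-\lambda\Big\{\frac{(a+\sqrt{(1-\delta)\kappa})^2}{1+\delta}-1-o_P(1)\Big\}.$$

Since $a+\sqrt\kappa>1$, the fraction exceeds one for small $\delta$. With probability tending to one, a single irrelevant predictor beats every subset of $M_0$.

(b) Choose $0<a<\min(\vartheta,1/2)$ with $K(1-2a)<1$. Then choose $\kappa$ with $1-2a<\kappa<\min\{(1-a)^2,1/K\}$, and apply Lemma 4. ∎

**Proof of Theorem 4.** Choose $1/2<a<\min(\vartheta,0.6)$. Use the design of Section 3.1 with $N=1$ and no third group. Its normalized Gram matrix is within $O(\delta)$ of the identity in operator norm. For small $\delta$ we have $\theta\le\vartheta$ and $a(1+\delta)\le0.6$. Lemma 4 with $\kappa=0$ gives the first limit.

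For the second limit, write the normalized irrelevant column as $x_p=X_0c+\nu e_p$, where $0<\nu\le1$. For $\omega\in\{-1,1\}^s$, put

$$m_\omega=X_0(X_0'X_0)^{-1}\omega,\qquad \mathcal C_\omega=\{X_0b:\operatorname{sign}(b)=\omega\}.$$

With $R=\sqrt{s(1+\delta)}$, the construction gives

$$\|m_\omega\|\le R,\qquad\|c\|_1\le0.6,\qquad R\|X_0c\|/\nu=a(1+\delta)\le0.6.$$

Let $\mathcal L=\bigcup_\omega(\ell m_\omega+\mathcal C_\omega)$ and $f(\mu)=P(\mu+\zeta\in\mathcal L)$. Every $\mu\in V_0$ lies in the closure of some cone $\mathcal C_\omega$, and then $f(\mu+\ell m_\omega)\ge P(\zeta\in \mathcal C_\omega)$. By Lemma 3, $d_{\mathcal L}\le R\ell+C_1$ on $V_0$, where $C_1$ depends only on the design. The same lemma now shows that $\log f=-d_{\mathcal L}^2/2$ is $(R\ell+C_1)$-Lipschitz.

Put $W=e_p'\epsilon$, which is independent of $Z$. Suppose that $Z\in\ell m_\omega+\mathcal C_\omega$ and $|W|<0.4\ell$. The fit $Z-\ell m_\omega$ then satisfies the LASSO optimality conditions, because $|\ell c'\omega+\nu W|<\ell$. The solution is unique, as the design has full rank. Therefore

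$$P_\beta(\widehat M^L=M_0)\ge f(\mu)\,P(|W|<0.4\ell).\tag{16}$$

Suppose instead that all $p$ coefficients are nonzero, with signs $(\omega,\omega_p)$ and last coefficient $b_p$. The optimality conditions give

$$Z-b_pX_0c\in\mathcal L,\qquad W=\nu b_p+\ell(\omega_p-c'\omega)/\nu.$$

For each sign pattern, $b_p$ is thus a function of $W$. Both terms in the expression for $W$ have sign $\omega_p$, so $\nu|b_p|\le|W|-0.4\ell$.

Condition on $W$, apply the Lipschitz bound for $\log f$, and sum over the sign patterns. With $L=0.6(\ell+C_1/R)$,

$$\begin{aligned}P_\beta(\widehat M^L\supsetneq M_0)&\le2^pf(\mu)\,Ee^{L(|W|-0.4\ell)}\\&\le2^{p+1}f(\mu)\,e^{L^2/2-0.4\ell L}=f(\mu)\,e^{-0.06\ell^2+O(\ell)}.\end{aligned}$$

The remainder does not depend on $\beta$. Comparison with (16) proves the second limit. ∎
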